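# Communication-less Trajectory Tracking for Aerial Suspended Loads: a Sharp Limit for Two Robots and its Removal by One Extra Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies when aerial robots that exchange no data can keep a cable-suspended load at a constant desired attitude while a leader moves it along a trajectory unknown to the others. The robots are double integrators, the cables are massless springs, the load starts from hover, and the leader's anchoring point may follow any curve with four bounded derivatives.

For a beam carried by two robots, we prove a positive lower bound on the worst-case attitude error, unless the anchoring points are conjugate centers of percussion. The bound covers every deterministic follower whose activity is bounded while the leader hovers. It holds with perfect sensors, an exact model, and arbitrarily weak disturbances. For followers that stay still while the leader hovers, and a nonzero internal force, we find the optimal error exactly in the small-amplitude limit.

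We then show that one more robot removes the limit when the parameters are known. Three robots suffice for every beam, and four for every rigid body with no three anchoring points collinear. Time-invariant followers make the pose error arbitrarily small, with cable forces and robot accelerations bounded independently of the accuracy.

## I. Introduction

A team of aerial robots can use cables to carry a load that is too heavy or too long for a single vehicle. In the leader–follower version of this task, one robot decides where the load goes, and the others learn of its decisions only through their own cables. No radio link is needed, and the leader may change its plan at any time.

The theory of this scheme is largely a theory of equilibria. Gabellieri, Tognon, Sanalitro, and Franchi [1] found the equilibria of a beam carried by two admittance-controlled robots with uncertain parameters. They showed that stretching the beam stabilizes its attitude and reduces the static error. Whether trajectories can be tracked without communication was left open.

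The difficulty is that a follower observes a single point of the load, and the motion of one point does not distinguish a translation from a rotation. We show that this ambiguity limits the accuracy of two robots carrying a beam. With one more robot, the followers can react to their own points so that their moments cancel for every translation and oppose every rotation.

### A. Related Works

The role of the internal force in communication-less regulation was established in [2] and extended to uncertain parameters in [1]. Larger admittance-controlled teams are studied in [3], at constant altitude, and in [4].

The closest tracking result is [5]. There, the follower makes a beam behave like a nonholonomic vehicle, so that the leader can track a planar path at constant altitude with the heading tied to the path. Other tracking schemes give the robots more information: visual measurements [6], a centralized plan [7], or a reference shared before the flight [8].

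For manipulators with rigid grasps, followers can estimate the leader's reference from the motion of the object [9], [10]. A rigid grasp reveals the whole pose, so the ambiguity studied here does not arise. Followers that amplify the leader's force appear in [11], for planar transport.

Several classical ideas enter the proofs:

- zeros of a plant limit linear feedback [12] and determine optimal peak gains through interpolation [13];
- volume preservation gives controllability with small inputs [14];
- a body can be replaced by a dynamically equivalent system of point masses [15];
- decentralized stabilizability is governed by fixed modes [16].

To our knowledge, neither a controller-independent tracking limit nor arbitrarily accurate spatial tracking has been established for followers that sense only their own position and cable force.

### B. Contributions of the Work and Outline of the Paper

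We use the robot and cable models of [1]. The desired attitude is constant and known to all robots, and the system starts from hover.

- For a beam with two robots, we bound from below the worst-case error of every deterministic follower with bounded activity in hover. The follower may be nonlinear, time-varying, or adaptive. The only exceptional geometry is that of conjugate centers of percussion (Theorem 1).
- For followers that stay still while the leader hovers, and a nonzero internal force, we compute the optimal small-amplitude error (Theorem 2).
- With known parameters, we prove that such followers can achieve arbitrary accuracy on a beam, at fixed hover forces, *if and only if* there are at least three robots or the geometry is the exceptional one (Theorem 3 and Corollary 1).
- Four robots suffice for every rigid body when no three anchoring points are collinear (Theorem 4). With three robots, the limit persists for a class of symmetric systems (Proposition 1).
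- We complete the three- and four-robot designs with a controller for the leader (Theorem 5).

Sec. II states the problem, and Sec. III shows how a robot can impose an impedance at the far end of its cable. Sec. IV treats two robots and Sec. V larger teams. Examples and conclusions are in Secs. VI and VII.

## II. Background

We write $S(r)y=r\times y$ and $P_n=I-nn^\top$. For a signal $y$, $\|y\|$ is the supremum of $|y(t)|$, and $\|y\|_{(2)}=\max\{\|y\|,\|\dot y\|,\|\ddot y\|\}$. Highest derivatives are understood almost everywhere.

There are $N\ge2$ robots, and robot 1 is the leader. Cable $i$ is anchored to the load at a point $x_i$, called its *hook*, where it exerts the force $f_i$.

*1) Load Model.* The load has mass $m$ and center of mass $x_c$.

A *beam* is axisymmetric, does not spin about its axis $n\in\mathbb S^2$, and has distinct hooks on that axis. Thus $x_i=x_1+r_in$ and $x_c=x_1+cn$, with $r_1=0$. Let $J>0$ be its transverse inertia about $x_c$, and let $J_1=J+mc^2$. Then

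$$P_n\Big[J_1\ddot n+mc(\ddot x_1+ge_3)-\sum_i r_if_i-w\Big]=0,\tag{1}$$

where $n\times w$ is an unmeasured disturbance torque. The attitude error $\theta$ is the angle between $n$ and the desired direction $\bar n$.

For a *rigid body*, $x_i=x_1+Rr_i$ and $x_c=x_1+Rc$, with $r_i,c\in\mathbb R^3$ and $\dot R=RS(\Omega)$. If $J_1\succ0$ is the inertia tensor about the leader's hook, then

$$J_1\dot\Omega+\Omega\times J_1\Omega+mc\times R^\top(\ddot x_1+ge_3)=\sum_i r_i\times R^\top f_i+w.\tag{2}$$

The body frame is chosen so that the desired attitude is $R=I$, and $\theta$ is the rotation angle of $R$. In both cases,

$$m(\ddot x_c+ge_3)=\sum_i f_i.\tag{3}$$

*2) Robot and Cable Models.* Robot $i$ has position $p_i$ and commands its acceleration. Its cable is a unilateral spring with stiffness $k_i$ and rest length $l_{0i}$. While the cable is taut, that is, while $f_i\ne0$,

$$\ddot p_i=u_i,\qquad p_i=x_i+\ell_i(f_i),\qquad \ell_i(f)=\frac f{k_i}+l_{0i}\frac f{|f|}.\tag{4}$$

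The Jacobian $D\ell_i(f)$ is positive definite.

*3) Controllers.* A *follower* is any deterministic causal rule that computes $u_i$ from the time and the history of $(p_i,f_i)$. It may use all the parameters and the desired attitude.

The followers must cope with whatever the leader does. We therefore treat $x_1(\cdot)$ as an input, and (3) determines the leader's force. The leader's own loop is closed in Sec. V-C.

*4) Tracking Problem.* Fix positive bounds $a=(a_1,\dots,a_4)$ and $\delta\ge0$. Four derivatives appear because a robot's acceleration acts on the fourth derivative of its hook's position.

**Definition 1 (Run).** A pair $(x_1,w)$ on an interval $(-\infty,T]$ is *admissible* if $x_1$ is constant and $w=0$ for $t\le0$, and

$$\|x_1^{(k)}\|\le a_k\quad(k=1,\dots,4),\qquad \|w\|_{(2)}\le\delta.$$

A *run* is a solution of the load and follower equations, for an admissible pair, that hovers for $t\le0$. In hover, everything is at rest, $\theta=0$, and the forces have prescribed values $\bar f_i\neq0$.

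The *idle run* has $x_1$ constant and $w=0$. We only consider followers for which it exists for all time. The followers are *quiet* if nothing moves in the idle run. The admittance controller of [1], with exact parameters, is quiet.

**Definition 2 (Worst-case error).** For given followers, set

$$\Theta=\lim_{\delta\downarrow0}\ \sup_{\text{runs}}\|\theta\|.\tag{5}$$

The system *admits perfect tracking* if, for every $a$, there are fixed hover forces for which quiet followers can make $\Theta$ arbitrarily small. These followers must produce a run for every admissible pair when $\delta$ is small.

*5) Standard Tools.* We use Landau's inequality on a half-line,

$$\|\dot y\|^2\le4\|y\|\,\|\ddot y\|,\tag{6}$$

and the following two facts.

**Fact 1** (see [17, Chs. 4 and 9]). Let $\dot z=F(z,\xi,\beta)$ be smooth, with $\xi(t)$ in a compact set and $F(0,\xi,0)=0$. Suppose that the matrices $F_z(0,\xi,0)$ have a common strict quadratic Lyapunov function. For small $\|\beta\|$, the solution from $z=0$ satisfies $\|z\|\le C\|\beta\|$. It differs from the linearized response by $O(\|\beta\|^2)$.

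**Fact 2** (Wang and Davison [16]). Consider a linear time-invariant plant with several input–output channels. Suppose that no eigenvalue with nonnegative real part is shared by all the closed loops obtained with one static gain per channel. Then the plant can be internally stabilized by one proper dynamic compensator per channel.

## III. Local Realization of Impedance Laws

Each of our designs asks robot $i$ to keep small a residual

$$\sigma_i=f_i-\bar f_i+M_i\ddot x_i+D_i\dot x_i+y_i.\tag{7}$$

The constant matrices $M_i$ and $D_i$ need not be symmetric or positive. For a follower, $y_i$ is zero or is the output of a strictly proper linear filter driven by $\dot x_i$.

In Sec. V-C the leader is controlled too. There it has an admissible reference $\bar x$ and an error $e=x_1-\bar x$, and $y_1$ is linear in $(e,\dot{\bar x},\ddot{\bar x})$.

Let $q$ be local coordinates for the attitude, and let $\xi=(\dot x_1,\ddot x_1,w)$. When the leader is controlled, include $e$ in $q$ and take $\xi=(\dot{\bar x},\ddot{\bar x},w)$. In both cases $\|\xi\|_{(2)}$ is bounded. Stacking the hooks and forces of the controlled robots gives

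$$\mathcal M(q)\ddot q=G(q)f+\psi_1(q,\dot q,\xi),\qquad \ddot x=G(q)^\top\ddot q+\psi_2(q,\dot q,\xi),$$

with $\mathcal M\succ0$. Let $M=\operatorname{diag}(M_i)$, and let $z$ collect $q$, $\dot q$, and the filter states. Then

$$\sigma=\Sigma(q)f+\psi(z,\xi),\qquad \Sigma=I+MG^\top\mathcal M^{-1}G.$$

Call $\mathcal M_a=\mathcal M+GMG^\top$ the *apparent inertia*. Apart from the eigenvalue 1, the matrices $\Sigma$ and $\mathcal M^{-1}\mathcal M_a$ have the same spectrum. Where $\mathcal M_a$ is invertible, we can therefore eliminate $f$ and obtain the *reduced system*

$$\dot z=F(z,\xi,\sigma),\qquad f=\Sigma^{-1}(\sigma-\psi).\tag{8}$$

**Lemma 1.** *Let $\mathcal M_a$ be invertible at the desired attitude. That attitude has a compact neighborhood $\mathcal U$, depending only on the load and on $M$, with the following property.*

*Suppose that, for some $s_0>0$, the solutions of (8) from hover, with admissible motion and $\|w\|,\|\sigma\|\le s_0$, keep $z$ uniformly bounded, the attitude in $\mathcal U$, and every controlled $f_i$ uniformly away from zero. Then there are local controllers with a parameter $\varepsilon$ such that, for small $\varepsilon$ and $\delta\le s_0$, every admissible input produces a run with those cables taut and*

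$$\|\sigma\|\le C\varepsilon^2,\qquad \|f_i\|+\|u_i\|\le C.$$

*The constant is independent of $\varepsilon$, $\delta$, and the run. The followers are quiet and time-invariant.*

*For a beam with $x_1$ as input, scalar $M_i$, and $J_1+\sum M_ir_i^2>0$, one may take $\mathcal U=\{\theta\le\pi/4\}$.*

*Proof.* Freeze $\Sigma$ at the desired attitude and consider the plant $\ddot\sigma=\Sigma v$, with channels $(v_i,\sigma_i)$. With $v=0$, its only eigenvalue is zero. With $v=-\sigma$, its characteristic polynomial is $\det(s^2I+\Sigma)$, which does not vanish at zero.

By Fact 2 there are stabilizing compensators $v_i=C_i(s)\sigma_i$. Multiplying them by $(1+\eta s)^{-3}$, with $\eta$ small, preserves stability and gives relative degree at least three. They remain stabilizing for frozen attitudes in some compact neighborhood $\mathcal U$.

In the special case of the beam, the spectrum of $\Sigma$ is positive and independent of the attitude. The common scalar compensator $-(1+s)/(1+\eta s)^4$, with $\eta$ small, then works at every attitude.

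Use the controllers

$$u_i=D\ell_i(f_i)\,v_i,\qquad v_i=\varepsilon^{-2}C_i(\varepsilon s)\,\sigma_i,\tag{9}$$

with all filters at rest in hover. Because of the relative degree, a follower obtains $v_i$ by filtering $f_i$ and $x_i=p_i-\ell_i(f_i)$. No signal is differentiated.

Consider the maximal interval on which $|\sigma|\le s_0$ and $|\dot\sigma|\le1$. By the hypothesis and (8), the signals $z,\dot z,\ddot z,f,\dot f,\ddot x$ are bounded there, independently of $\varepsilon$. Differentiating (4) twice gives

$$\ddot f_i=v_i-D\ell_i(f_i)^{-1}\big(\ddot x_i+D^2\ell_i(f_i)[\dot f_i,\dot f_i]\big).$$

Hence $\ddot\sigma=\Sigma(q)v+b$, with $|b|\le C$.

Let $X$ collect $\sigma/\varepsilon^2$, $\dot\sigma/\varepsilon$, and the states of the compensators driven by $\sigma/\varepsilon^2$. Then

$$\varepsilon\dot X=A(q)X+(0,b,0),\qquad X(0)=0,$$

where $A(q)$ is Hurwitz on $\mathcal U$. Let $H(q)$ solve $A^\top H+HA=-I$. Since $\dot q$ is bounded,

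$$\varepsilon\,\tfrac d{dt}(X^\top HX)\le-(1-C\varepsilon)|X|^2+C|X|.$$

Thus $|X|\le C$ for small $\varepsilon$. This gives $|\sigma|\le C\varepsilon^2$, $|\dot\sigma|\le C\varepsilon$, and $|v|\le C$. The maximal interval is therefore the whole run. ∎

## IV. The Tracking Limit for Two Robots

In this section the load is a beam, $N=2$, and $r_2=L>0$.

### A. Motions hidden from the follower

Define

$$J_*=J-mc(L-c),\qquad \tau=f_2-\frac{mc}{L}(\ddot x_2+ge_3).$$

The equality $J_*=0$ says that each hook is the center of percussion for the other. In hover, $\tau=t_L\bar n$, where $t_L$ is the internal-force parameter of [1]. Substituting $\ddot x_1=\ddot x_2-L\ddot n$ shows that (1) is equivalent to

$$J_*P_n\ddot n=P_n(L\tau+w).\tag{10}$$

The follower's motion and force determine $\tau$, but they do not select a solution of (10). Every solution $n$ is compatible with them, through the leader motion $x_1=x_2-Ln$. Over this family of motions, the follower drives an undamped spherical pendulum in open loop.

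After normalization, (10) becomes

$$\ddot n+|\dot n|^2n=P_n(h+\tilde w).\tag{11}$$

In the next two lemmas, $\|h\|_{(2)}\le1$ and $\|\tilde w\|_{(2)}\le1$. For $t\le0$, we assume that $h$ is parallel to $\bar n$, $\tilde w=0$, and $n=\bar n$.

**Lemma 2.** *A solution of (11) on $(-\infty,T]$ with $\|\theta\|\le1/12$ satisfies $\|\dot n\|\le1$. If $n_0$ is such a solution for $\tilde w=0$, then $d=n-n_0$ satisfies*

$$\|d^{(k)}\|\le C_0\big(\|d\|+\|\tilde w\|_{(2)}\big),\qquad k=1,\dots,4,$$

*with an absolute constant $C_0$.*

*Proof.* Applying (6) to $n-\bar n$ gives $\|\dot n\|^2\le\frac13(2+\|\dot n\|^2)$, so $\|\dot n\|\le1$.

For $k=2,3,4$, equation (11) expresses $n^{(k)}$ as a fixed polynomial in $n$, $\dot n$, and the derivatives of $h+\tilde w$ up to order $k-2$. These arguments are bounded, so

$$\|d^{(k)}\|\le C\big(\|d\|+\|\dot d\|+\|\tilde w\|_{(2)}\big).$$

The case $k=2$, combined with (6), gives $\|\dot d\|\le C'(\|d\|+\|\tilde w\|_{(2)})$. The claim follows. ∎

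**Lemma 3.** *For every $\delta'\in(0,1]$ there is an input with $\|\tilde w\|_{(2)}\le\delta'$ whose solution reaches $\theta=1/12$.*

*Proof.* Suppose not. By Lemma 2, all the solutions for such inputs remain in one compact subset of phase space. Use canonical coordinates in $\mathbb R^4$ over the hemisphere centered at $\bar n$.

Call a state *reachable at the integer time $j$* if it is attained by such an input that vanishes near $j$. Let $\Phi_j$ be the flow from time $j$ to time $j+1$ with $\tilde w=0$. It is generated by the Hamiltonian $\frac12|\dot n|^2-h(t)\cdot n$, so it preserves volume.

We claim that there is $r>0$, independent of $j$, with the following property. If $z$ is reachable at $j$, then every state within distance $r$ of $\Phi_j(z)$ is reachable at $j+1$.

Let $q^a$ be the unforced motion starting at $z$, and let $q^b$ be the unforced motion ending at the target state. By Gronwall's inequality and (11), $q^b-q^a$ and its first four derivatives are $O(r)$ on $[j,j+1]$, uniformly in $j$. Fix a smooth function $\chi$ that equals 0 near 0 and 1 near 1. Let $n$ be the curve with coordinates $q^a+\chi(t-j)(q^b-q^a)$, and put

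$$\tilde w=\ddot n+|\dot n|^2n-P_nh.$$

This input is orthogonal to $n$, so $n$ solves (11). It vanishes near both ends of the interval and satisfies $\|\tilde w\|_{(2)}=O(r)$. Taking $r$ small proves the claim.

Let $E_0$ consist of the hover state, and let $E_{j+1}$ be the open $r$-neighborhood of $\Phi_j(E_j)$. All these sets are reachable, so they lie in one compact set.

The $r$-neighborhood of a nonempty bounded set contains a ball of radius $r/4$ disjoint from the set. To find it, take a point whose first coordinate is within $r/4$ of the supremum, and shift it by $r/2$ along that coordinate. Hence

$$\operatorname{vol}E_{j+1}\ge\operatorname{vol}E_j+\operatorname{vol}B_{r/4}$$

for every $j$, which is impossible. ∎

Both lemmas hold, with the same proofs, when $h$, $\tilde w$, and $n$ are confined to a plane.

### B. A lower bound for every follower

**Theorem 1.** *Let $J_*\ne0$. Consider any follower, and let $\tau_0$ be the signal $\tau$ in its idle run. Suppose that $\omega>0$ satisfies*

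$$\|\tau_0^{(j)}\|\le\frac{|J_*|}{L}\,\omega^{j+2},\qquad j=0,1,2.\tag{12}$$

*Then, for an absolute constant $c_0>0$,*

$$\Theta\ge c_0\min\{1,\kappa\},\qquad \kappa=\min_{1\le k\le4}\frac{a_k}{L\omega^k}.\tag{13}$$

*Proof.* Measure time in units of $1/\omega$. Then (10), with $\tau=\tau_0$, is (11) with

$$h=\frac{L\tau_0}{J_*\omega^2},\qquad \tilde w=\frac{w}{J_*\omega^2},$$

and (12) says that $\|h\|_{(2)}\le1$.

We may assume $\Theta<1/12$. Fix $\Theta'\in(\Theta,1/12)$. The idle attitude $n_0$ stays within the angle $\Theta$ of $\bar n$. Take an input from Lemma 3, and stop its solution $n$ when $\theta$ first equals $\Theta'$.

Keep the signals $x_2,p_2,f_2,u_2$ of the idle run, and define $x_1=x_2-Ln$. The follower has exactly its idle history, so its control rule and its cable equation hold. The load equation holds by (10). We have thus constructed a closed-loop solution with error $\Theta'$.

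With $d=n-n_0$, we have $x_1=x_1(0)-Ld$ and $\|d\|\le2\Theta'$. In the original time, Lemma 2 gives

$$\|x_1^{(k)}\|\le L\omega^kC_0(2\Theta'+\delta').$$

If $2C_0\Theta'<\kappa$, these solutions are runs for arbitrarily small $\delta$. This contradicts $\Theta'>\Theta$. Hence $\Theta'\ge\kappa/(2C_0)$, and letting $\Theta'\downarrow\Theta$ proves (13) with $c_0=\min\{1/12,\,1/(2C_0)\}$. ∎

*Remark 1.* Condition (12) restricts only what the follower does while the leader hovers. It allows persistent probing, and it places no bound on feedback gains or on the effort used in motion. For a quiet follower with $t_L\ne0$, one may take

$$\omega^2=\frac{L|t_L|}{|J_*|}.\tag{14}$$

For a quiet follower with $t_L=0$, every $\omega>0$ is allowed. Then $\Theta\ge c_0$, however gently the leader moves.

*Remark 2.* In the hidden motions, the leader's force differs from its idle value by $m(1-c/L)\ddot x_1$. For a quiet follower and $m|1-c/L|\,a_2<|\bar f_1|$, the leader can therefore produce them with a taut cable and bounded acceleration.

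### C. The exact limit at small amplitude

**Theorem 2.** *Let $J_*\ne0$, and fix hover forces with $t_L\ne0$. Let $\Theta^*(a)$ be the infimum of $\Theta$ over all quiet followers. With $\omega$ given by (14),*

$$\lim_{\alpha\downarrow0}\frac{\Theta^*(\alpha a)}{\alpha}=\min_{1\le k\le4}\frac{a_k}{L\omega^k}.$$

*Time-invariant followers approach this value.*

*Proof.* Use the time unit $1/\omega$, and let $\varsigma=\operatorname{sign}(J_*t_L)$.

*Lower bound.* In the proof of Theorem 1 we now have $n_0=\bar n$ and $h=\varsigma\bar n$. Since $P_n\bar n=-d+\frac12|d|^2n$,

$$\ddot d+\varsigma d=\varrho,\qquad \varrho=\big(\tfrac\varsigma2|d|^2-|\dot d|^2\big)n+P_n\tilde w.$$

Here $\|d\|\le\Theta'$, and Lemma 2 gives $\|\varrho\|_{(2)}\le C(\Theta'^2+\delta')$.

If $\varsigma=-1$, then $y=\dot d-d$ solves $\dot y=-y+\varrho$. If $\varsigma=1$, variation of constants gives $|\dot d(t)+d(t-\pi/2)|\le\|\varrho\|$. In both cases $\|\dot d\|\le\Theta'+\|\varrho\|$. The equation for $d$ and its two derivatives then give

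$$\|d^{(k)}\|\le\Theta'+2\|\varrho\|_{(2)},\qquad k=1,\dots,4.$$

As before, either $\Theta\ge1/12$ or $\Theta+2C\Theta^2\ge\kappa$. Replacing $a$ by $\alpha a$ proves the lower bound.

*Upper bound.* Let $E(s)$ be a real rational function with $E(0)=1$ and with $E(s)/s^2$ tending to a nonzero limit at infinity. Consider the law

$$f_2=\bar f_2-Z(s)P_{\bar n}x_2,\qquad Z(s)=\frac{t_L}{L}\big(E(s)-1\big)-\frac{J_1\omega^2}{L^2}s^2.$$

Since $Z(0)=0$, this law has the form (7). Its apparent inertia at hover is invertible, because the leading coefficient of $E$ is nonzero.

Put $\tilde x_i=P_{\bar n}(x_i-x_i(0))$. Linearizing (1) at hover, with $w=\sigma=0$, gives

$$E(s)\,\tilde x_2=(1+\varsigma s^2)\,\tilde x_1,\qquad L\theta=|\tilde x_2-\tilde x_1|.\tag{15}$$

With a minimal filter, the characteristic polynomial in each transverse direction is the numerator of $E$ in lowest terms. Let $k$ attain the minimum that defines $\kappa$.

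If $\varsigma=-1$, take $\rho>0$ and

$$E(s)=\frac{(1+s)(1+\rho s)^k}{1+s+\dots+s^{k-1}}.$$

The numerator is Hurwitz, and

$$\tilde x_2-\tilde x_1=-\frac{s^k+\big((1+\rho s)^k-1\big)}{(1+\rho s)^k}\,\tilde x_1.$$

The filter $(1+\rho s)^{-k}$ is convolution with a probability density. The linearized error is therefore at most $\alpha(\kappa+O(\rho))$.

If $\varsigma=1$, take an integer $p>k$, set $\rho=\tan\frac{k\pi}{2p}$ and $\Gamma=(1+\rho^2)^{p/2}$, and let

$$E(s)=\frac{(1+s^2)(1+\rho s)^p}{(1+\rho s)^p-\Gamma s^k}.$$

The denominator vanishes at $s=\pm\mathrm i$, so the numerator in lowest terms is Hurwitz. Now

$$\tilde x_2-\tilde x_1=-\frac{\Gamma s^k}{(1+\rho s)^{p}}\,\tilde x_1.$$

The linearized error is at most $\alpha\Gamma\kappa$, and $\Gamma\to1$ as $p\to\infty$.

Given $\eta>0$, fix a design whose linearized error is at most $\alpha(\kappa+\eta)$. Apply Fact 1, regarding all inputs as small. The reduced system satisfies

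$$\|\theta\|\le\alpha(\kappa+\eta)+O\big(\alpha^2+\|w\|+\|\sigma\|\big),$$

and $f_2$ stays close to $\bar f_2\ne0$. For small $\alpha$, Lemma 1 applies. Letting $\delta$, $\varepsilon$, $\alpha$, and $\eta$ tend to zero, in this order, completes the proof. ∎

*Remark 3.* When the acceleration bound attains the minimum, the optimal first-order error is

$$\frac{|J-mc(L-c)|}{L^2}\,\frac{a_2}{|t_L|}.$$

The static error in [1] is also inversely proportional to the internal force, but it disappears when the parameters are known. The tracking error does not. By (15), it comes from the zeros $s^2=-\varsigma\omega^2$ of the transmission from leader to follower. Equation (10) is their exact nonlinear counterpart.

## V. The Role of an Extra Robot

### A. Beams

We look for real weights $m_i$ such that

$$\sum_i m_i=m,\qquad \sum_i m_ir_i=mc,\qquad \sum_i m_ir_i^2=J_1.\tag{16}$$

These conditions define a quadrature rule for the mass of the beam, with nodes at the hooks, that is exact for quadratics. It always exists for $N\ge3$. For $N=2$ it exists exactly when $J_*=0$.

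Choose hover forces $\bar f_i=m_ige_3+t_i\bar n$ with

$$\sum_i t_i=0,\qquad K:=\sum_i t_ir_i>0,\qquad |\bar f_i|>|m_i|\,a_2\ \text{ for all } i.\tag{17}$$

This is always possible by taking the $|t_i|$ large. If $a_2<g$ and no $m_i$ vanishes, the $t_i$ can be arbitrarily small.

**Theorem 3.** *Let the load be a beam, with $N\ge3$, or with $N=2$ and $J_*=0$. Under (16) and (17), quiet time-invariant followers make $\Theta$ arbitrarily small.*

*If $N\ge3$, there is a family of such followers for which, when $\varepsilon$ and $\delta$ are small, every admissible pair produces a run with taut cables and*

$$\|\theta\|\le C(\varepsilon^2+\delta),\qquad \|f_i\|+\|u_i\|\le C\quad(i\ge2).\tag{18}$$

*The constant is independent of $\varepsilon$, $\delta$, and the run.*

*Proof.* Choose numbers $\lambda_i$, $i\ge2$, with $\sum\lambda_ir_i^2=1$, and put $\mu=\sum\lambda_ir_i$. For $N\ge3$ we choose them so that $\mu=0$, which is possible because $r_2$ and $r_3$ are distinct and nonzero. For $N=2$ we have $\mu=1/L$.

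For $\rho>0$, define the followers' residuals by

$$f_i=m_i(\ddot x_i+ge_3)+t_i\bar n-K\lambda_i(\rho^2\ddot x_i+2\rho\dot x_i)+\sigma_i.\tag{19}$$

Substitute (19) and $x_i=x_1+r_in$ into (1). By (16), the weight and the inertia of the beam cancel, leaving

$$\rho^2P_n\ddot n+2\rho\dot n=P_n(\bar n+\beta),\qquad 
\beta=-\mu(\rho^2\ddot x_1+2\rho\dot x_1)+\frac{w+\sum r_i\sigma_i}{K}.\tag{20}$$

The $M_i$ are scalar and $J_1+\sum M_ir_i^2=K\rho^2>0$, so the last statement of Lemma 1 applies.

In coordinates centered at $\bar n$, let $Y=(q,\rho\dot q)$. Then (20) reads $\rho\dot Y=F_0(Y,\beta)$, where $F_0$ does not depend on $\rho$. Its Jacobian at the origin is Hurwitz, with all eigenvalues equal to $-1$.

*Case $N\ge3$.* The leader's motion is absent from (20). For fixed $\rho$, Fact 1 shows that $\theta$, $\dot n$, and $\ddot n$ are $O(\|w\|+\|\sigma\|)$. By (19) and (3), every cable, including the leader's, has

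$$f_i=\bar f_i+m_i\ddot x_1+O(\rho)+O(\|w\|+\|\sigma\|).\tag{21}$$

Fix $\rho$ small and then $s_0$ small. By (17), the forces stay away from zero. Lemma 1 now gives (18).

*Case $N=2$.* First let $w=\sigma=0$. Then $\|\beta\|_{(2)}=O(\rho)$, and Fact 1 gives $Y=O(\rho)$. Differentiating the equation for $Y$ twice gives

$$\rho\tfrac d{dt}\dot Y=\partial_YF_0\,\dot Y+O(|\dot\beta|),\qquad
\rho\tfrac d{dt}\ddot Y=\partial_YF_0\,\ddot Y+O\big(|\ddot\beta|+|\dot\beta|^2+|\dot Y|^2\big).$$

The matrix $\partial_YF_0$ stays within $O(\rho)$ of a fixed Hurwitz matrix, and the initial values are zero. Hence $\dot Y$ and $\ddot Y$ are $O(\rho)$, and so are $\theta$, $\dot n$, and $\ddot n$.

For fixed small $\rho$, the same Hurwitz estimate applies to the difference of two solutions. It shows that $w$ and $\sigma$ change these quantities by $O(\|w\|+\|\sigma\|)$. Thus (21) holds again and Lemma 1 applies. Taking $\varepsilon$ small enough for the given $\rho$ yields $\Theta=O(\rho)$. ∎

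**Corollary 1.** *A beam admits perfect tracking if and only if $N\ge3$, or $N=2$ and $J=mc(L-c)$.*

*Proof.* Combine Theorem 3 with Theorem 1 and Remark 1. ∎

*Remark 4.* With $N\ge3$, no follower estimates the attitude or the trajectory. The condition $\mu=0$ makes the damping forces produce no moment about the leader's hook during a translation, while they still damp rotations. A single follower cannot meet both requirements.

### B. Rigid bodies

For a rigid body we use matrix gains. Given $Z=(Z_2,Z_3,Z_4)$ with $Z_i\in\mathbb R^{3\times3}$, set

$$\mathsf B(Z)=\sum_iS(r_i)Z_i,\qquad \mathsf Q(Z)=\sum_iS(r_i)Z_iS(r_i)^\top.$$

At $R=I$, the forces $-Z_i\dot x_i$ have the moment $-\mathsf B(Z)\dot x_1-\mathsf Q(Z)\Omega$ about the leader's hook. The following lemma is proved in the Appendix.

**Lemma 4.** *Suppose that no three of the four hooks are collinear. Let $K_0=\sum\gamma_iS(r_i)S(r_i)^\top$, with all $\gamma_i>0$. There is $Z$ such that $\mathsf B(Z)=0$ and all eigenvalues of $K_0^{-1}\mathsf Q(Z)$ are real and positive.*

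**Theorem 4.** *Let four robots carry any rigid body, with no three hooks collinear. For every $a$ there are fixed hover forces and a family of quiet time-invariant followers with the following property. For small $\varepsilon$ and $\delta$, every admissible pair produces a run with taut cables that satisfies (18). In particular, the system admits perfect tracking.*

*Proof.* The map $\mathsf B$ is onto, because $r_2$ and $r_3$ are independent. Choose $M^0$ with $\mathsf B(M^0)=-mS(c)$. Choose $\gamma_i>0$ with $\sum\gamma_ir_i\ne0$, take $Z$ from Lemma 4, and write $Q=\mathsf Q(Z)$.

In fixed units, let $\rho\in(0,1]$ and $t_L=\rho^{-3}$. Define the residuals by

$$f_i=-M_i^0(\ddot x_i+ge_3)+t_L\gamma_ir_i-t_LZ_i(\rho^2\ddot x_i+\rho\dot x_i)+\sigma_i.\tag{22}$$

Suppose that $R\equiv I$ and $\sigma=w=0$. The moment of these forces is then $mS(c)(\ddot x_1+ge_3)$. Hence $R\equiv I$ solves (2) for *every* leader motion.

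Linearize about this solution with $R=\exp S(\vartheta)$:

$$\big(J_1+\mathsf Q(M^0)+t_L\rho^2Q\big)\ddot\vartheta+t_L\rho\,Q\dot\vartheta+\big(t_LK_0+K_1(t)\big)\vartheta=0.$$

The term $t_LK_0$ comes from rotating the forces $t_L\gamma_ir_i$ into the body frame. The term $K_1$ comes from rotating the remaining forces and $\ddot x_1+ge_3$. Therefore $\|K_1\|\le C(1+t_L\rho)$, with $C$ independent of $\rho$ and of the admissible motion.

Divide by $t_L$ and use the time $t/\rho$:

$$(Q+O(\rho))\vartheta''+Q\vartheta'+(K_0+O(\rho))\vartheta=0.$$

At $\rho=0$ the characteristic polynomial is proportional to $\prod_j(s^2+s+\mu_j)$, where the $\mu_j>0$ are the eigenvalues of $Q^{-1}K_0$. This polynomial is Hurwitz. For small $\rho$, the apparent inertia is therefore invertible, and one quadratic Lyapunov function works for all admissible leader motions.

Along $R\equiv I$, the forces are

$$f_i=t_L\big(\gamma_ir_i+O(\rho)\big)\quad(i\ge2),\qquad f_1=-t_L\Big(\sum\gamma_ir_i+O(\rho)\Big).$$

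They stay away from zero for small $\rho$. Fix such a $\rho$; this fixes the hover forces. Fact 1 bounds the deviation from this motion by $C(\|w\|+\|\sigma\|)$, and Lemma 1 gives (18). ∎

Three robots can control the pose of a rigid body, but the limit of Sec. IV can still apply to them.

**Proposition 1.** *Let three robots carry a rigid body. Suppose that the load and the hover forces are symmetric about a vertical plane that contains the leader's hook and exchanges the other two. Suppose also that the center of mass lies on the segment from the leader's hook to the midpoint of the others.*

*Let $L>0$ be the length of that segment and $c$ the distance of the center of mass from the leader's hook. Let $J$ be the central moment of inertia about the normal to the plane. If $J\ne mc(L-c)$, then all quiet followers obey (13), with $\omega$ as in Remark 1 and $t_L$ computed from $\bar f_2+\bar f_3$.*

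*Proof.* Rotate the load about the line through the followers' hooks, keeping both followers in hover. Their measurements do not change. The normal to the plane is a principal axis, and by symmetry all moments about the leader's hook are parallel to it.

Equation (2) thus reduces to the planar case of (1), with $\bar f_2+\bar f_3$ applied at the midpoint. The proof of Theorem 1 applies, using the planar versions of Lemmas 2 and 3. ∎

### C. Closing the leader's loop

**Theorem 5.** *Consider a beam with $N\ge3$ under (16)–(17), or the rigid body of Theorem 4. There is a family of local controllers for all the robots, in which only the leader knows the reference $\bar x$, with the following property. For small $\varepsilon$ and $\delta$ and every admissible pair $(\bar x,w)$, the motion from hover at $\bar x(0)$ has taut cables and*

$$\|x_1-\bar x\|+\|\theta\|\le C(\varepsilon^2+\delta),\qquad \|f_i\|+\|u_i\|\le C\quad(i=1,\dots,N).$$

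*The constant is independent of $\varepsilon$, $\delta$, and the reference. No preview of the reference is needed.*

*Proof.* Write the follower laws (19) or (22) as $f_i=\bar f_i-M_i\ddot x_i-D_i\dot x_i+\sigma_i$. Fix $k_0>0$, let $e=x_1-\bar x$, and define the leader's residual by

$$f_1=m(\ddot x_1+ge_3)-\sum_{i\ge2}\big(\bar f_i-M_i\ddot x_1-D_i\dot x_1\big)-m(\ddot e+2k_0\dot e+k_0^2e)+\sigma_1.$$

This has the form (7) and involves only the leader's signals. Equation (3) becomes

$$m(\ddot e+2k_0\dot e+k_0^2e)=-m(\ddot x_c-\ddot x_1)-\sum_{i\ge2}\big[M_i(\ddot x_i-\ddot x_1)+D_i(\dot x_i-\dot x_1)\big]+\sum_i\sigma_i.$$

Apart from the residuals, the right-hand side depends only on the attitude and its first two derivatives. It vanishes at constant attitude.

With $w=\sigma=0$, the desired attitude solves the attitude equation for every $x_1$. Consequently, $e$ and its derivatives are absent from the linearization of that equation.

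The apparent inertia is thus block triangular at the desired attitude, with invertible diagonal blocks. The linearized reduced system is a cascade of the stable attitude equation and the stable equation for $e$, with bounded coupling. A weighted sum of their quadratic Lyapunov functions meets the hypothesis of Fact 1.

The proofs of Theorems 3 and 4 showed that all the nominal forces, including $f_1$, stay away from zero. Lemma 1, applied to all $N$ robots, completes the proof. ∎

## VI. Numerical Examples

The following values are evaluations of the formulas, not simulation results.

*1) Two robots at the ends of a bar.* For a homogeneous slender bar, $J_*=-mL^2/6$ and $\omega=\sqrt{6|t_L|/(mL)}$. When the acceleration bound is the active one, the optimal first-order error is $ma_2/(6|t_L|)$.

The simulations in [1] use $m=0.5$ kg, $L=1$ m, and, among other values, $t_L=1$ N. For a homogeneous bar, these values give $\omega\approx3.5$ rad/s and about $4.8^\circ$ of error per m/s² of leader acceleration. No quiet follower has a smaller first-order error.

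*2) Two robots at the Gauss points.* For a homogeneous bar of length $L_b$ with symmetric hooks, $J_*=0$ exactly when $L=L_b/\sqrt3$. Moving the hooks inward to the two Gauss quadrature nodes removes the limit.

*3) Three robots at the ends and the middle.* Here (16) is Simpson's rule, with weights $m/6$, $2m/3$, and $m/6$. For every $a$ with $a_2<g$, arbitrary accuracy is possible with an arbitrarily small stretching force.

*4) A triangular plate.* Let a homogeneous isosceles plate be held at its vertices, with the leader at the apex and $L$ the height. Then $c=2L/3$ and $J=mL^2/18$, so again $J_*=-mL^2/6$. Proposition 1 applies to every symmetric hover. A fourth robot at any interior point removes the limit, by Theorem 4.

## VII. Conclusions

A single follower carrying a beam cannot observe a pendulum motion about its own hook. This produces a tracking error that increasing the internal force reduces but does not eliminate, unless the hooks are conjugate centers of percussion. With known parameters, three robots for a beam, or four in general position for a rigid body, achieve arbitrary accuracy with bounded forces and accelerations.

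The lower bounds concern deterministic followers that must handle every admissible leader motion. They do not exclude protocols in which the leader deliberately encodes messages in that motion. The constructive results use exact parameters, ideal position-controlled robots, and fast feedback. The impedances are in general not passive, and the rigid-body design may require a large, though fixed, internal force.

Sensor noise, parameter uncertainty, and experiments remain to be studied. The classification of non-symmetric rigid loads carried by three robots is also open.

## Appendix: Proof of Lemma 4

Let $\mathcal V=\mathsf Q(\ker\mathsf B)$, a linear space of $3\times3$ matrices. The matrix $K_0$ is positive definite.

For two followers $i\ne j$ and $v\in\mathbb R^3$, take $Z_i=-Z_j=(r_i-r_j)v^\top$ and let the third matrix be zero. Then

$$\mathsf B(Z)=0,\qquad \mathsf Q(Z)=-(r_i\times r_j)\big((r_i-r_j)\times v\big)^\top.$$

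Hence

$$(r_i\times r_j)\,y^\top\in\mathcal V\quad\text{for every } y\perp r_i-r_j.\tag{23}$$

*Non-coplanar hooks.* The three vectors $r_i\times r_j$ form a basis. By (23), the positive definite matrix $\sum_{i<j}(r_i\times r_j)(r_i\times r_j)^\top$ belongs to $\mathcal V$. Its product with $K_0^{-1}$ has positive real eigenvalues.

*Coplanar hooks.* Let $\Pi$ be the plane spanned by the $r_i$, with unit normal $\nu$. The followers' hooks are not collinear, so (23) gives $\nu y^\top\in\mathcal V$ for every $y\in\mathbb R^3$.

Put $\lambda_2=\nu\cdot(r_3\times r_4)$, and define $\lambda_3,\lambda_4$ cyclically. Then $\sum\lambda_ir_i=0$. The matrices $Z_i=\lambda_i\nu v^\top$ therefore satisfy

$$\mathsf B(Z)=0,\qquad \mathsf Q(Z)=\sum_i\lambda_i(r_i\times\nu)(r_i\times v)^\top.$$

For $v=\nu$, this is a symmetric matrix $Q_0$ supported on $\Pi$. For $v\in\Pi$, it is $-Q_0v\nu^\top$. By the Cauchy–Binet formula,

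$$\det Q_0|_\Pi=\lambda_2\lambda_3\lambda_4(\lambda_2+\lambda_3+\lambda_4).$$

Each factor is twice the signed area of a triangle of hooks, so this determinant is nonzero. Thus $\mathcal V$ contains $Q_0$ and every $y\nu^\top$ with $y\in\Pi$.

The matrix $K_0$ leaves $\Pi$ and its normal invariant. On $\Pi$, the matrix $K_0^{-1}Q_0$ is diagonalizable, with real nonzero eigenvalues $\alpha_1,\alpha_2$. In the basis formed by its eigenvectors and $\nu$, the space $K_0^{-1}\mathcal V$ contains

$$\begin{pmatrix}\pm\alpha_1&0&1\\0&\pm\alpha_2&1\\y_1&y_2&y_3\end{pmatrix}$$

for either common sign and all $y_1,y_2,y_3$.

If $\alpha_1\alpha_2>0$, choose the sign that makes the first two diagonal entries positive, and take $(y_1,y_2,y_3)=(0,0,1)$. Otherwise $\alpha_1\ne\alpha_2$. With the plus sign, the characteristic polynomial is then

$$(s-y_3)(s-\alpha_1)(s-\alpha_2)-y_1(s-\alpha_2)-y_2(s-\alpha_1).$$

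It can be made equal to any monic cubic, and we choose one with three positive roots. ∎
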